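\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\rk}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}

\title{Rank Faithfulness in Gaussian Chain Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Gaussian chain graph models in the Lauritzen-Wermuth-Frydenberg sense. Pe\~na proved that almost every distribution in such a model is faithful to the graph, which is a statement about the ranks of certain submatrices of the covariance matrix. We determine the rank of every submatrix. It never exceeds the least cost of a separator, a labeling of the graph that we define, and it equals this cost for almost every distribution in the model. The cost has a parity term, as in the Tutte-Berge formula for matchings. We show that no criterion that counts disjoint directed paths, trek separation included, can give these ranks.
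\end{abstract}

\section{Introduction}

Our subject is the set $\mathcal N(G)$ of regular Gaussian distributions that factorize with respect to a chain graph $G$, read in the Lauritzen-Wermuth-Frydenberg (LWF) way. For arbitrary sets of nodes $A$ and $B$, we define a number $\rho_G(A,B)$ in purely graphical terms. We prove that the covariance matrix $\Sigma$ satisfies
\[
\rk\Sigma_{A,B}\le\rho_G(A,B)
\]
throughout $\mathcal N(G)$, and that equality holds for all $A$ and $B$ outside a set of Lebesgue measure zero. Borrowing a term from causal discovery, we say that almost all the distributions in $\mathcal N(G)$ are \emph{rank faithful} to $G$.

Pe\~na \cite[Theorem 4.2]{Pena} proved that almost all the distributions in $\mathcal N(G)$ are faithful to $G$, following earlier work on acyclic directed graphs \cite{SGS}, undirected graphs \cite{LM} and Andersson-Madigan-Perlman (AMP) chain graphs \cite{LPM}. His theorem tells when the generic rank of $\Sigma_{A,B}$ takes its least possible value $|A\cap B|$, and leaves the rank undetermined otherwise. The closest result on all ranks is the trek separation theorem of Sullivant, Talaska and Draisma \cite{STD}. It has been extended to cyclic and partly non-linear models \cite{DST,Spirtes}, to nested determinants \cite{DRW} and to selection bias \cite{Dai}. In the mixed graphs of \cite{STD}, each arrow carries a free coefficient and the undirected edges constrain only the residuals, as in the AMP interpretation. In an LWF model, the parameters of the undirected edges enter the regression coefficients as well. This causes cancellations that trek separation does not see. To our knowledge, the generic ranks of LWF models have not been characterized before.

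Our result has three main implications:
\begin{itemize}
\item It strengthens Pe\~na's theorem. We prove directly that rank faithfulness implies faithfulness, and the converse is false.
\item It identifies all the vanishing minors, tetrads included, that an LWF chain graph entails. Such constraints remain available when some variables are hidden, and they are used to learn latent structure in directed models \cite{SGS,Dong}.
\item It shows that LWF models have rank constraints of a new kind. The matching number of any $3$-colorable graph can be read from some $\rho_G(A,B)$. Moreover, there is a chain graph whose generic ranks are not those of any mixed graph of \cite{STD}, however many hidden variables are added.
\end{itemize}

Several ideas in the proofs come from matching theory. Attaching a plane to each node and a line to each class of terminals is Schrijver's representation \cite[Chapter 73]{Schrijver} of Mader's disjoint paths problem \cite{Mader}. Bounding a rank by choosing a subspace at each node appears in the theorem of Iwata and Murota on matrices with independent generic $2\times2$ blocks \cite{IM,HI}. Deleting rows and columns until a critical matrix remains, and then proving an analogue of Gallai's lemma, is the plan of the algebraic proofs for matchings and path-matchings \cite{CG,Geelen}. Our matrices are in general not skew-symmetric and their blocks share parameters, so we cannot apply those theorems. The main new steps are Lemmas \ref{lem:sing}, \ref{lem:gallai} and \ref{lem:parity}.

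Section \ref{sec:prel} fixes the terminology. Section \ref{sec:lin} turns the problem into one about a matrix that is linear in the parameters, and defines $\rho_G$. Section \ref{sec:main} contains the main theorems. Section \ref{sec:sep} compares our criterion with ordinary separation and with trek separation, and Section \ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prel}

Our graphs have undirected edges $i-j$ and arrows $j\to i$, with no loops and at most one edge between two nodes. The \emph{tail} of $j\to i$ is $j$. A \emph{chain graph} (CG) has no cycle that contains an arrow and has all its arrows pointing the same way around. Its \emph{connectivity components} are the maximal sets of nodes joined by undirected paths. Throughout, $G$ is a CG on $V=\{1,\dots,N\}$, and juxtaposition of sets denotes union.

A \emph{route} is a sequence of successively adjacent nodes, and its \emph{sections} are its maximal undirected subroutes. A section is a \emph{collider} if the route has an arrow pointing into it at both ends. For disjoint $I,J,Z\subseteq V$, we write $I\perp_G J\mid Z$ if there is no route from $I$ to $J$ whose collider sections all meet $Z$ and whose other sections all avoid $Z$. A regular Gaussian distribution $p$ belongs to $\mathcal N(G)$ iff $I\perp_G J\mid Z$ always implies the conditional independence $I\perp_p J\mid Z$ \cite{Lauritzen,Pena}. It is \emph{faithful} to $G$ if the converse holds too. Recall that
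\begin{equation}\label{eq:ci}
I\perp_p J\mid Z\quad\Longleftrightarrow\quad\rk\Sigma_{IZ,JZ}=|Z|.
\end{equation}

The next notions ignore the directions of edges. A \emph{piece} of a graph is a maximal connected subgraph. Let $C$ be a connected graph. A \emph{branch at} a node $v$ is a piece of $C-v$, and $v$ is a \emph{cut node} if it has more than one branch. A \emph{block} is a maximal $2$-connected subgraph or a bridge. Any two edges of a block lie on a common cycle, and only cut nodes lie in several blocks. Deleting the edges of a block $Q$ leaves one piece $P_v$ for each node $v$ of $Q$. We call these the \emph{parts} of $Q$. The set $D_v=C-P_v$ is a branch at $v$, and the edges between $v$ and $D_v$ are the edges of $Q$ at $v$. Every branch arises in this way.

We identify a bilinear form $h$ on $U'\times U$ with its matrix, whose rows correspond to $U'$. Its \emph{right kernel} is $\{z:h(\cdot,z)=0\}$, and its \emph{left kernel} is defined likewise. Replacing $U$ by a hyperplane lowers the rank by at most one, and by exactly one if the hyperplane contains the right kernel. The same holds on the left.

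\section{Linearization of chain graphs}\label{sec:lin}

We use the parameterization in \cite[Section 3]{Pena}. It consists of the mean $\mu$, a symmetric matrix $K$ with $K_{ij}=0$ unless $i=j$ or $i-j$, and a matrix $\Gamma$ with $\Gamma_{ij}=0$ unless $j\to i$. For a connectivity component $W$ with parent set $Pa$, the matrices $K_{W,W}$ and $\Gamma_{W,Pa}$ are the corresponding submatrices of the precision matrix of $X_{W\cup Pa}$. By \cite[Lemma 3.1]{Pena}, this identifies $\mathcal N(G)$ with the non-empty open subset of $\R^d$ on which $K$ is positive definite, where $d$ is $2N$ plus the number of edges.

Put $M=K+\Gamma$. This matrix is block triangular, so $\det M=\det K$. Given the earlier components, $X_W$ has mean $\mu_W-K_{W,W}^{-1}\Gamma_{W,Pa}(X_{Pa}-\mu_{Pa})$ and covariance $K_{W,W}^{-1}$. Hence $M(X-\mu)$ has covariance $K$, and
\begin{equation}\label{eq:sigma}
\Sigma=M^{-1}KM^{-T}.
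\end{equation}

Attach to each node $i$ two vectors $z_i=(x_i,w_i)$ and $z'_i=(x'_i,w'_i)$ in the plane. Write $u_i=x_i-w_i$, $u'_i=x'_i-w'_i$ and $\omega(z'_i,z_j)=w'_ix_j-x'_iw_j$. Thus $\omega$ vanishes exactly on parallel vectors. Three lines in the plane will be special:
\[
\ell_a=\{x=0\},\qquad \ell_b=\{w=0\},\qquad \ell_c=\{x=w\}.
\]
Define the bilinear form
\begin{equation}\label{eq:h}
h(z',z)=\sum_{i,j}K_{ij}\,\omega(z'_i,z_j)+\sum_{j\to i}\Gamma_{ij}\,(w'_ju_i-u'_ix_j).
\end{equation}
Equivalently, $h(z',z)=\sum_i\omega(z'_i,f_i)$, where
\[
f_i=\sum_jK_{ij}z_j+(\Gamma^Tu)_i\,(1,0)+(\Gamma x)_i\,(1,1).
\]
For $A,B\subseteq V$, let $h_{A,B}$ be the restriction of $h$ to the $z'$ with $z'_i\in\ell_b$ for $i\in B$ and the $z$ with $z_i\in\ell_a$ for $i\in A$. Its right kernel is given by
\begin{equation}\label{eq:ker}
z_i\in\ell_a\ \ (i\in A),\qquad f_i\in\ell_b\ \ (i\in B),\qquad f_i=0\ \ (i\notin B).
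\end{equation}

\begin{lemma}\label{lem:lin}
If $\det K\ne0$, then the right kernels of $h_{A,B}$ and $\Sigma_{A,B}$ are isomorphic. Hence $\rk h_{A,B}=2N-|A|-|B|+\rk\Sigma_{A,B}$.
\end{lemma}

\begin{proof}
In \eqref{eq:ker}, the second coordinates of all the $f_i$ vanish. This says $Kw+\Gamma x=0$, that is, $Mx=Ku$. The first coordinates then form the vector $y=Kx+\Gamma^Tu+\Gamma x=M^Tu$. So $u=M^{-T}y$ and $x=\Sigma y$, and every $y$ comes from exactly one $z$. The remaining conditions say that $y$ is supported on $B$ and that $(\Sigma y)_A=0$. Finally, $h_{A,B}$ has $2N-|A|$ columns.
\end{proof}

A \emph{labeling} of a graph consists of two sets of nodes $L$ and $R$, and an assignment of a color $a$, $b$ or $c$ to some of the nodes in $L\cup R$. A node is \emph{two-sided} if it is in both sets, and \emph{one-sided} if it is in exactly one. The \emph{space} of a node is the line of its color, or the whole plane if it is uncolored. Let $U'_i$ be the space of $i$ if $i\in L$ and zero otherwise. Define $U_i$ in the same way from $R$. An edge is \emph{active} if its terms in \eqref{eq:h} do not vanish identically on these subspaces. In graphical terms:
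\begin{itemize}
\item[A1.] $i-j$ is active if one end is in $L$, the other is in $R$, and they do not share a color.
\item[A2.] $j\to i$ is active if $i$ is not colored $c$ and, in addition, either $i\in R$, $j\in L$ and $j$ is not colored $b$, or $i\in L$, $j\in R$ and $j$ is not colored $a$.
\end{itemize}
The \emph{active graph} consists of the nodes in $L\cup R$ and the active edges. For a labeled graph $C$, let $h_C$ be the form \eqref{eq:h} of $C$ on $\bigoplus_{i\in C}U'_i\times\bigoplus_{i\in C}U_i$.

Call a set of nodes \emph{odd} or \emph{even} according to the number of colored nodes in it. A connected labeled graph $C$ with all its nodes in $L\cup R$ is a \emph{blossom} if the following conditions hold:
\begin{itemize}
\item[B1.] $C$ is odd, and its colored nodes and cut nodes are two-sided.
\item[B2.] If $j\to i$ is in $C$ and $j$ is not colored $c$, then the branch at $j$ that contains $i$ is even and is joined to $j$ only by arrows out of $j$.
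\item[B3.] A block with a one-sided node has no arrows and no colored nodes, has as many nodes in $L$ as in $R$, and has exactly one odd part.
\end{itemize}
For instance, a single two-sided colored node is a blossom. So is any odd connected undirected graph whose nodes are all two-sided.

A labeling of $G$ is an \emph{$(A,B)$-separator} if:
\begin{itemize}
\item[S1.] The nodes in $A\cap R$ are colored $a$, and those in $B\cap L$ are colored $b$.
\item[S2.] Every piece of the active graph is a blossom or a single one-sided node.
\end{itemize}
Its \emph{cost} is
\[
2\,|V\setminus(L\cup R)|+\#\{\text{colored nodes}\}+\#\{\text{one-sided nodes in blossoms}\}-\#\{\text{blossoms}\}.
\]
We define $\rho_G(A,B)$ as the least cost of an $(A,B)$-separator. The next lemma explains the last term of the cost.

\begin{lemma}\label{lem:sing}
If $C$ is a blossom, then $h_C$ is square and singular for all real values of the parameters.
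\end{lemma}

\begin{proof}
Each one-sided node is uncolored and lies in exactly one block, so $h_C$ is square by B3. We prove singularity in a more general setting, in which any line through the origin may serve as a color. Note that B1-B3 survive the deletion of an even branch at a two-sided node $v$. They also survive the replacement of an odd branch at $v$ by one two-sided colored node, joined to $v$ by an undirected edge. Indeed, neither operation changes the parity of any remaining branch or part.

We use induction on the number of one-sided nodes plus the number of arrows whose tail is not colored $c$. If this number is zero, then $U'_i=U_i$ for all $i$, and $h_C(z,z)=\sum_{j\to i}\Gamma_{ij}(w_j-x_j)u_i=0$. So $h_C$ is skew-symmetric. Its order is odd by B1, and hence it is singular. Otherwise, one of two cases applies.

\textbf{Case 1} Some arrow $j\to i$ has a tail not colored $c$. Let $D$ be the branch in B2. The node $j$ is two-sided by B3, and $C_1=C-D$ is a blossom. Let $C_2$ be the graph induced on $D\cup\{j\}$, with $j$ colored $c$. It is a blossom too: an odd set has been replaced by a colored node, and the block at this node has an arrow and so no one-sided node. By induction, $h_{C_1}$ and $h_{C_2}$ are singular. Let their orders be $n_1$ and $n_2$, so that $h_C$ has order $n_1+n_2-1$. The arrows out of $j$ involve $z_j$ and $z'_j$ only through $x_j$ and $w'_j$. Therefore $h_C$ is the sum of $h_{C_1}$ and the form obtained from $h_{C_2}$ by substituting $(x_j,x_j)$ for $z_j$ and $(w'_j,w'_j)$ for $z'_j$. Its rank is thus at most $n_1+n_2-2$.

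\textbf{Case 2} Some block $Q$ has a one-sided node. Let $P=P_o$ be its odd part. The node $o$ is uncolored, so it is a cut node and hence two-sided. The part $P$ is a blossom. By induction, the form $h_P(z',z)+t\,\omega(z'_o,z_o)$ is singular for every $t$, since $t$ only shifts $K_{oo}$. Take non-zero right kernel vectors $y^0$ and $y^1$ for $t=0$ and $t=1$, and a non-zero left kernel vector $y'$ for $t=2$. If one of them vanishes at $o$, then its extension by zero is in a kernel of $h_C$, and we are done. Suppose that none does. Computing $h_P(y',y^0)$ and $h_P(y',y^1)$ from both sides gives $\omega(y'_o,y^0_o)=\omega(y'_o,y^1_o)=0$. So $y^0_o$ and $y^1_o$ span the same line $\ell=\R\zeta$. The vectors $y^0$ and $y^1$ are independent, because $h_P(\cdot,y^0)=0\ne h_P(\cdot,y^1)$.

For every other $v\in Q\cap R$, we find a non-zero $y$ supported on $P_v$ such that $y_v\in\ell$ and $h_{P_v}(z',y)$ is a multiple of $\omega(z'_v,\zeta)$. If $v$ is one-sided, then $P_v=\{v\}$ and we take $y_v=\zeta$. If $v$ is two-sided, replace the odd branch $D_v$ by a node $*$ of color $\ell$, and put $K_{v*}=1$. By induction, the resulting blossom has a non-zero right kernel vector $(y,y_*)$. The row of $*$ gives $y_v\in\ell$. The other rows give $h_{P_v}(z',y)=-\omega(z'_v,y_*)$, which also shows that $y\neq0$.

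We now have $|Q\cap R|+1$ independent vectors whose values on $Q$ lie in $\ell$. As $Q$ has no arrows, $y\mapsto h_C(\cdot,y)$ sends all of them into the span of the functionals $\omega(z'_v,\zeta)$ with $v\in Q\cap L$. Since $|Q\cap L|=|Q\cap R|$, the right kernel of $h_C$ is non-zero.
\end{proof}

\section{Rank faithfulness in chain graphs}\label{sec:main}

This section proves our two main theorems. The first says that separators bound the rank for every distribution. The second says that the best such bound is attained by almost every distribution.

\begin{theorem}\label{the:sound}
Let $G$ be a CG. Every distribution in $\mathcal N(G)$ satisfies $\rk\Sigma_{A,B}\le\rho_G(A,B)$ for all $A,B\subseteq V$.
\end{theorem}

\begin{proof}
Take a labeling that satisfies S1, and put $d_i=\dim U'_i+\dim U_i$. Its subspaces lie in those of $h_{A,B}$, with total codimension $4N-|A|-|B|-\sum_id_i$. On them, $h$ is the direct sum of the forms $h_C$ over the pieces $C$ of the active graph. By Lemma \ref{lem:lin},
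\begin{equation}\label{eq:bound}
\rk\Sigma_{A,B}\le\sum_{i\in V}(2-d_i)+\sum_C\rk h_C.
\end{equation}
Now let the labeling be a separator. A node outside $L\cup R$ contributes $2$ to the right-hand side. A piece that is a single one-sided node contributes $1$ if it is colored and $0$ otherwise. By Lemma \ref{lem:sing}, a blossom $C$ contributes at most
\[
\sum_{i\in C}(2-d_i/2)-1=\#\{\text{colored nodes of }C\}+\#\{\text{one-sided nodes of }C\}-1,
\]
with equality if the kernels of $h_C$ have dimension one. These numbers add up to the cost.
\end{proof}

The second theorem needs four lemmas. In them, the parameters are indeterminates $\theta_e$, one for each node or edge $e$, and linear algebra is done over fields of rational functions. Write $h=\sum_e\theta_eq_e$, so that
\[
q_i=\omega(z'_i,z_i),\qquad q_{i-j}=\omega(z'_i,z_j)+\omega(z'_j,z_i),\qquad q_{j\to i}=w'_ju_i-u'_ix_j.
\]
Let $\mathcal L$ consist of the zero subspace, the three special lines and the plane. The first lemma is a standard fact about spaces of matrices; see \cite{Lovasz89}.

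\begin{lemma}\label{lem:tangent}
Restrict $h$ to $\bigoplus U'_i\times\bigoplus U_i$, where $U'_i,U_i\in\mathcal L$. If $z'$ and $z$ are in the left and right kernels, then $q_e(z',z)=0$ for every $e$.
\end{lemma}

\begin{proof}
Differentiating $h(\cdot,z)=0$ gives $q_e(\cdot,z)+h(\cdot,\partial z/\partial\theta_e)=0$. Evaluate this at $z'$.
\end{proof}

A \emph{general} vector of a kernel is a linear combination of a basis over $\Q(\theta)$, with new indeterminates as coefficients. Call a restriction of $h$ \emph{critical} if, for general kernel vectors $z'$ and $z$ and every $i$, the smallest members of $\mathcal L$ containing $z'_i$ and $z_i$ are $U'_i$ and $U_i$.

\begin{lemma}\label{lem:reduce}
For all $A,B\subseteq V$, there is a labeling that satisfies S1, gives equality in \eqref{eq:bound}, and makes $h_C$ critical for every piece $C$ of its active graph.
\end{lemma}

\begin{proof}
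Start with $h_{A,B}$. If some $Y\in\mathcal L$ of codimension one in $U_i$ contains $z_i$ for every $z$ in the current right kernel, replace $U_i$ by $Y$. Do the same on the left, and repeat as long as possible. Each step lowers the rank by exactly one, and the final restriction is critical. If $U'_i$ and $U_i$ are both non-zero at the end, then the general vectors $z'_i$ and $z_i$ are non-zero, and they are parallel by Lemma \ref{lem:tangent}. So $U'_i=U_i$. The subspaces therefore come from a labeling, which satisfies S1 and gives equality in \eqref{eq:bound}. Each kernel is the direct sum of the corresponding kernels of the forms $h_C$, so these forms are critical.
\end{proof}

In the next two lemmas, $C$ is a piece of this active graph with at least one edge, and $z'$ and $z$ are general kernel vectors of $h_C$. If $i$ is two-sided, then $z'_i=r_iz_i$ for a \emph{ratio} $r_i\ne0$. If $i$ is uncolored, then $z'_i$ and $z_i$ together span a line that is not special. We denote its \emph{slope} $w/x$ by $\lambda_i$. We call a block
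\begin{itemize}
\item \emph{flat} if it has no arrows and no colored nodes, and all its nodes have the same slope;
\item \emph{skew} if all its nodes are two-sided, and the tail of each of its arrows either is colored $c$, or is uncolored and has only outgoing arrows within the block.
\end{itemize}

\begin{lemma}\label{lem:gallai}
Both kernels of $h_C$ have dimension one, so $h_C$ is square. Moreover, the colored nodes of $C$ are two-sided, no slope $\lambda_i$ is constant, and every block is flat or skew.
\end{lemma}

\begin{proof}
We first extract an equation from every edge, and then count dimensions.

\textbf{Step 1} Consider an edge $i-j$. Write $z'_i=t'_i\zeta_i$ and $z_i=t_i\zeta_i$ with $\zeta_i\ne0$, and likewise for $j$. By Lemma \ref{lem:tangent},
\[
0=q_{i-j}=(t'_it_j-t'_jt_i)\,\omega(\zeta_i,\zeta_j).
\]
If the first factor vanishes, then $i$ and $j$ belong to the same sets among $L$ and $R$. As the edge is active, both are two-sided, and $r_i=r_j$. If the second factor vanishes, then $i$ and $j$ have the same space. As the edge is active, both are uncolored, and $\lambda_i=\lambda_j$. Call the edge \emph{double} if both factors vanish. All other edges, arrows included, are \emph{single}.

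Consider an arrow $j\to i$. As it is active and $h_C$ is critical, one of $w'_ju_i$ and $u'_ix_j$ is non-zero. They are equal by Lemma \ref{lem:tangent}. So both ends are two-sided, $j$ is uncolored or colored $c$, and $r_i=r_j\lambda_j$, where we read $\lambda_j$ as $1$ if $j$ is colored $c$. Every node lies on an edge, so we have also shown that the colored nodes are two-sided.

\textbf{Step 2} Let $C$ have $n$ nodes, of which $m$ are two-sided and uncolored. Let $k',k\ge1$ be the dimensions of the kernels, and let $s',s$ be the coefficients in the general vectors. Regard $\Phi:(\theta,s',s)\mapsto(z',z)$ as a rational map between real vector spaces. We work near a point whose coordinates are algebraically independent over $\Q$, so that no non-zero rational function over $\Q$ vanishes there.

Near the image of this point, the $m$ non-trivial equations $q_i=0$ have independent differentials. They define a manifold $\mathcal M$ of dimension $2n+m$, into which $\Phi$ maps. Local coordinates on $\mathcal M$ are given by one scale factor for each node, the ratios of the two-sided nodes, and the slopes of the uncolored nodes. Hence $\alpha_i=dr_i/r_i$ and $\beta_i=d\lambda_i/\lambda_i$, for the nodes where these coordinates exist, are independent linear forms on the tangent space $\mathcal T$ of $\mathcal M$. The three kinds of equations in Step 1 give the \emph{edge forms}
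\[
\alpha_i-\alpha_j,\qquad\beta_i-\beta_j,\qquad\alpha_i-(\alpha_j+\beta_j),
\]
where $\beta_j$ is omitted if $j$ is colored $c$. A double edge has the first two forms, and a single edge has one form. All the edge forms vanish on the image of $d\Phi$, since the equations hold identically.

For a single edge $e$, the restriction of $dq_e$ to $\mathcal T$ is a non-zero multiple of its edge form. Indeed, on $\mathcal M$ the function $q_e$ equals, in the three cases,
\[
\omega(z_i,z_j)(r_i-r_j),\qquad(x'_ix_j-x'_jx_i)(\lambda_i-\lambda_j),\qquad u_ix_j(r_j\lambda_j-r_i),
\]
and only the last factor vanishes at our point. The form of a single edge is a difference of two terms, one for each end $v$. We call the term $\alpha_v$, $\beta_v$ or $\alpha_v+\beta_v$ the \emph{port} of the edge at $v$. Two different ports at a node are not proportional.

\textbf{Step 3} Let $\sigma$ be the rank of the differentials $dq_e$ of the edges, restricted to $\mathcal T$. Then all the $dq_e$, those of the nodes included, have rank $m+\sigma$ on the ambient space. Suppose that $d\Phi$ annihilates $(\dot\theta,\dot s',\dot s)$. Differentiating the two kernel equations gives $\sum_e\dot\theta_eq_e(\cdot,z)=0$ and $\sum_e\dot\theta_eq_e(z',\cdot)=0$. That is, $\sum_e\dot\theta_e\,dq_e=0$. Moreover, $\dot\theta=0$ forces $\dot s'=0$ and $\dot s=0$. So the kernel of $d\Phi$ embeds in the space of linear relations among the $dq_e$, and
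\[
\rk d\Phi\ge k'+k+m+\sigma.
\]
If $\tau$ denotes the codimension of the image of $d\Phi$ in $\mathcal T$, this reads
\begin{equation}\label{eq:count}
k'+k+\sigma+\tau\le2n.
\end{equation}
Take any spanning tree of $C$, and let $g$ be its number of double edges. Its $n-1+g$ edge forms are independent: the edges in a non-trivial relation would form a forest, and nothing could cancel the terms at a leaf. Hence $\tau\ge n-1+g$ and $\sigma\ge n-1-g$. Together with \eqref{eq:count}, this gives
\begin{equation}\label{eq:tight}
k'=k=1,\qquad\sigma=n-1-g,\qquad\tau=n-1+g
\end{equation}
for every spanning tree.

\textbf{Step 4} If $\lambda_i$ were constant, then $\beta_i$ would vanish on the image of $d\Phi$. It is independent of the forms of the tree, because a forest with an edge has a leaf other than $i$. This contradicts the value of $\tau$.

By \eqref{eq:tight}, all spanning trees have the same number of double edges. So no cycle has both a double and a single edge, as exchanging the two would change this number. Now take a cycle of single edges, and a spanning tree that contains all of them but one. By the value of $\sigma$, the form of the omitted edge is a combination of the forms of the single edges of the tree. The edges in this relation form a graph without leaves, so they are the edges of the cycle. Consequently, the two ports at each node of the cycle are equal.

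It follows that a block either has only double edges, or has only single edges and a common port at each node. In the first case it is flat. In the second case, if one edge has the form $\beta_i-\beta_j$, then all do, and the block is flat. Otherwise, all its nodes are two-sided. An uncolored tail $j$ has the port $\alpha_j+\beta_j$, which belongs only to arrows out of $j$. So the block is skew.
\end{proof}

\begin{lemma}\label{lem:parity}
$C$ is a blossom.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:gallai}, we may take $z'$ and $z$ to have entries in $\Q(\theta)$. We write $h$ for $h_C$ and $z_D$ for the restriction of $z$ to $D$, and we extend vectors by zero. For a branch $D$ at $v$, let $\theta_D$ be the parameters of the nodes and edges of $D$ and of the edges between $D$ and $v$. Call $D$ \emph{regular} if $h_D$ is square and invertible, and \emph{singular} otherwise. We use repeatedly that a non-constant rational function of some indeterminates is transcendental over the field generated by the others.

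\textbf{Step 1} Let $D$ be a branch at $v$ such that $C-D$ meets $L$, and let $y'\ne0$ be in the left kernel of $h_D$. The functional $h(y',\cdot)$ involves only the coordinates at $v$. It is non-zero, because $y'$ is not a multiple of $z'$, and it vanishes at $z$. Since $y'$ can be chosen over $\Q(\theta_D)$, we obtain:
\begin{itemize}
\item[($*$)] $v$ is an uncolored node of $R$, the kernel of $h(y',\cdot)$ in $U_v$ is the line of $z_v$, $\lambda_v\in\Q(\theta_D)$, and the left kernel of $h_D$ has dimension one.
\end{itemize}
The same holds with left and right exchanged. As $\lambda_v$ is not constant, it lies in $\Q(\theta_D)$ for at most one branch $D$ at $v$.

Suppose that a cut node $v$ is one-sided, say $v\in R\setminus L$. Its neighbors are in $L$, so $C-D$ meets $L$ for every branch $D$ at $v$. The matrix $h_{C-v}$ has two more rows than columns. By ($*$), two different branches must then have non-zero left kernels, which is impossible. So cut nodes are two-sided.

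Let $v$ be two-sided. By ($*$), it has at most one singular branch, and none if it is colored. Since $h_{C-v}$ is square, all its branches have square matrices. If $v$ is uncolored, the coefficient of $K_{vv}^2$ in $\det h=0$ is $\pm\det h_{C-v}$, so some branch is singular. Thus
\begin{equation}\label{eq:one}
\text{a two-sided node has no singular branch if colored, and exactly one if uncolored.}
\end{equation}

\textbf{Step 2} Fix a block $Q$. Call $v\in Q$ \emph{heavy} if it is colored or $P_v$ contains a singular branch at $v$, and \emph{light} otherwise. One-sided nodes are light and have $P_v=\{v\}$. By \eqref{eq:one}, a two-sided node $v$ is heavy iff $D_v$ is regular. In this step, we eliminate the nodes outside $Q$ from the equations $h(\cdot,y)=0$.

For two-sided $v\in Q$, let $Y_v$ be the space of vectors $y$ on $P_v$ that satisfy the equations in the rows of $P_v-v$. For $y\in Y_v$, let $\phi_v(y)$ be the restriction of $h_{P_v}(\cdot,y)$ to $U'_v$. The rows of $v$ say that $\phi_v(y)$ cancels the terms from the edges of $Q$. Clearly $z_{P_v}\in Y_v$, and we claim that
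\begin{equation}\label{eq:current}
\phi_v(z_{P_v})\text{ vanishes at }z'_v.
\end{equation}
To see this, put $D=D_v$. Both $h(z'_v,z_D)$ and $h(z'_D,z_v)$ equal $-h(z'_D,z_D)$, and their sum is zero by Lemma \ref{lem:tangent}. So $h(z'_v,z_D)=0$, which gives \eqref{eq:current}. There are now three possibilities.
\begin{itemize}
\item $v$ is light. Then $y\mapsto y_v$ is an isomorphism from $Y_v$ to the plane, and $\phi_v(y)=S_v(\cdot,y_v)$ for a Schur complement $S_v$ that depends only on the parameters of $P_v$. By \eqref{eq:current}, $S_v((1,\lambda_v),(1,\lambda_v))=0$. But $D_v$ is singular, so $\lambda_v\in\Q(\theta_{D_v})$ is transcendental over the field generated by the entries of $S_v$. Hence $S_v$ is skew-symmetric, that is, $S_v=\kappa_v\omega$ for a scalar $\kappa_v$.
\item $v$ is colored. Then $Y_v$ is spanned by $z_{P_v}$, and $\phi_v=0$ by \eqref{eq:current}.
\item $v$ is heavy and uncolored. Let $D\subseteq P_v$ be its singular branch, and let $\ell$ be the line of $z_v$. By ($*$), every $y\in Y_v$ has $y_v\in\ell$. So $Y_v$ is spanned by $z_{P_v}$ and a right kernel vector $y^D$ of $h_D$. Both $\phi_v(z_{P_v})$ and $\phi_v(y^D)$ vanish on $\ell$, and the latter is non-zero by ($*$). Therefore the rows of $v$ can be solved for the coefficient of $y^D$ iff the terms from the edges of $Q$ vanish on $\ell$, and the solution is then unique.
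\end{itemize}
Consequently, the right kernel of $h$ is isomorphic to that of
\[
\tilde h=\sum_{e\text{ edge of }Q}\theta_eq_e+\sum_{v\text{ light and two-sided}}\kappa_vq_v,
\]
where both subspaces at each heavy node $v$ are replaced by the line of $z_v$. So the right kernel of $\tilde h$ has dimension one.

\textbf{Step 3} We show that $Q$ has an odd number of heavy nodes, and exactly one if it is flat.

Let $Q$ be flat. If no node is heavy, then $\tilde h$ is the Kronecker product of some matrix with $\omega$, and its right kernel has even dimension. If two nodes are heavy, then by ($*$) their common slope is a function of each of two disjoint sets of parameters, and so it is constant. Both are impossible.

Let $Q$ be skew, and let $j$ be an uncolored tail of an arrow of $Q$. If $D_j$ were singular, the functional $h(y',\cdot)$ in ($*$) would be a non-zero multiple of the first coordinate at $j$, which does not vanish at $z_j$. So $j$ is heavy, and $w'_j=\lambda_jx'_j$ on its line. The only entries in its row of $\tilde h$ come from arrows out of $j$. Divide this row by $\lambda_j$, for each such $j$. Every arrow $j\to i$ of $Q$, including those whose tail is colored $c$, now contributes $\Gamma_{ij}(x'_ju_i-u'_ix_j)$. The matrix has thus become skew-symmetric. Its kernel has dimension one, so its order is odd. The order is the number of heavy nodes plus twice the number of light nodes.

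\textbf{Step 4} We show, by induction on its size, that a branch at a two-sided node $v$ is odd iff it is singular. Write the branch as $D_v$ for a block $Q$. It is the disjoint union of the parts $P_i$ with $i\in Q-v$. By the induction hypothesis and \eqref{eq:one}, such a part $P_i$ is odd iff $i$ is heavy. By Step 3, $D_v$ is then odd iff $v$ is light, that is, iff $D_v$ is singular. This completes the induction. It also shows that, in every block, the odd parts are those of the heavy nodes.

Heavy nodes exist and are two-sided. Applying \eqref{eq:one} to one of them shows that $C$ is odd, which completes B1. If $j\to i$ and $j$ is not colored $c$, then the block of this arrow is skew and $D_j$ is regular by Step 3. This gives B2. A block $Q$ with a one-sided node is flat, so it has exactly one odd part. Finally, $|Q\cap L|=|Q\cap R|$, because $h$ is square and so is $h_{P_v}$ for every two-sided $v\in Q$. This gives B3.
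\end{proof}

We call $p\in\mathcal N(G)$ \emph{rank faithful} to $G$ if $\rk\Sigma_{A,B}=\rho_G(A,B)$ for all $A,B\subseteq V$.

\begin{theorem}\label{the:complete}
Let $G$ be a CG with $d$ parameters. The distributions in $\mathcal N(G)$ that are not rank faithful to $G$ lie in the zero set of a non-zero polynomial on $\R^d$. In particular, they form a nowhere dense set of Lebesgue measure zero.
\end{theorem}

\begin{proof}
Fix $A$ and $B$, and take the labeling of Lemma \ref{lem:reduce}. By Lemmas \ref{lem:gallai} and \ref{lem:parity}, every piece with an edge is a blossom whose kernels have dimension one. A piece that is a single two-sided node $i$ must be colored, because $K_{ii}\omega$ is invertible and so not critical. It is therefore also a blossom whose kernels have dimension one. Hence the labeling is a separator, and every inequality in the proof of Theorem \ref{the:sound} is an equality for it. So the rank of $\Sigma_{A,B}$ over $\Q(\theta)$ is the cost of this separator, which is at least $\rho_G(A,B)$.

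Some minor of $\Sigma_{A,B}$ of order $\rho_G(A,B)$ is thus a non-zero rational function. By \eqref{eq:sigma}, it is a polynomial divided by a power of $\det K$. Where this polynomial does not vanish, Theorem \ref{the:sound} gives $\rk\Sigma_{A,B}=\rho_G(A,B)$. Now multiply these polynomials over all $A$ and $B$.
\end{proof}

The proof also yields a procedure for finding an optimal separator.

\begin{corollary}\label{co:alg}
A randomized algorithm that never errs finds an $(A,B)$-separator of least cost in expected polynomial time.
\end{corollary}

\begin{proof}
The reduction in Lemma \ref{lem:reduce} takes at most $4N$ steps. If its options are tried in a fixed order, it is determined by the ranks of $O(N^2)$ matrices with at most $2N$ rows and with entries linear in $\theta$. Draw the parameters uniformly from a range of $O(N^3)$ integers, with a large enough constant. By the Schwartz-Zippel lemma \cite{Schwartz}, with probability at least $1/2$ all these ranks are generic and $\det K\ne0$. Run the reduction at the drawn values. Accept if $\det K\neq 0$ and the output is a separator whose cost equals $\rk\Sigma_{A,B}$ at these values. Otherwise, draw again. All the checks take polynomial time. An accepted separator is optimal, since a rank at particular values is at most the generic rank $\rho_G(A,B)$.
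\end{proof}

\section{Separation in chain graphs}\label{sec:sep}

We first show that Theorem \ref{the:complete} contains the faithfulness theorem of \cite{Pena}. That theorem is not used in the argument.

\begin{lemma}\label{lem:sep}
Let $I,J,Z\subseteq V$ be disjoint. If $\rho_G(IZ,JZ)\le|Z|$, then $I\perp_GJ\mid Z$.
\end{lemma}

\begin{proof}
Take a separator of cost at most $|Z|$. The contributions to the cost listed in the proof of Theorem \ref{the:sound} are non-negative. By S1, a node of $Z$ is outside $L\cup R$, or is colored and one-sided, so it contributes at least one. Hence each node of $Z$ contributes exactly one, and nothing else contributes. In particular, every blossom has exactly one colored node $v$ and no one-sided node.

In each blossom, give the color of $v$ to the nodes joined to $v$ by an undirected path in the blossom, and give the color $c$ to the rest. Every arrow $j\to i$ of the blossom now has $i$ colored $c$. Otherwise $v$ is not colored $c$, and an undirected path joins $i$ to $v$. This path avoids $j$ because $G$ is a CG, which contradicts B2. So no edge of $G$ is active in the new labeling, and S1 still holds.

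For $i\in Z$, the pair $(U'_i,U_i)$ is $(0,\ell_a)$ or $(\ell_b,0)$. For $i\notin Z$, it is $(\R^2,0)$, $(0,\R^2)$ or a pair of equal lines, so that $U_i\subseteq\ell$ implies $U'_i\supseteq\ell$ for each special line $\ell$. As no edge is active:
\begin{itemize}
\item[R1.] If $i-j$ and $U'_i\supseteq\ell$, then $U_j\subseteq\ell$.
\item[R2.] If $i\to j$ and $U'_i$ contains $\ell_a$ or $\ell_c$, then $U_j\subseteq\ell_c$.
\item[R3.] If $i\leftarrow j$ and $U'_i$ contains $\ell_a$ or $\ell_b$, then $U_j\subseteq\ell_a$.
\end{itemize}
Suppose that a route from $I$ to $J$ violates $I\perp_GJ\mid Z$. We claim that the first node of a section has $U\subseteq\ell_c$ if the preceding edge is an arrow into the section, and $U\subseteq\ell_a$ otherwise. This holds for the first section by S1. Suppose that it holds for some section. If the section is not a collider, then it avoids $Z$, and by R1 its last node has $U'$ containing the same line. Then R2 or R3 gives the claim for the next section. If the section is a collider, then its first node in $Z$ has $U\subseteq\ell_c$, and hence $U'=\ell_b$. By R1, all its later nodes have $U'\supseteq\ell_b$, and R3 gives the claim for the next section.

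The last section is not a collider. So the route ends at a node of $J$ whose $U'$ contains $\ell_a$ or $\ell_c$. This contradicts S1.
\end{proof}

\begin{corollary}\label{co:faith}
A distribution that is rank faithful to $G$ is faithful to $G$. The converse is false.
\end{corollary}

\begin{proof}
The first statement follows from \eqref{eq:ci} and Lemma \ref{lem:sep}. For the second, let $G$ be the complete undirected graph on four nodes, and let $\Sigma$ have diagonal entries $2$ and other entries $1$. No inverse of a principal submatrix has a zero entry, so the distribution is faithful. However, $\Sigma_{\{1,2\},\{3,4\}}$ has rank one, whereas its generic rank is two.
\end{proof}

We now show that the parity term is necessary. Let $F$ be an undirected graph on $n$ nodes, colored with $a$, $b$ and $c$ so that adjacent nodes have different colors. Build a CG $G_F$ and two sets $A$ and $B$ of equal size by adding two nodes $v'$ and $v''$ for every node $v$ of $F$:
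\[
\begin{array}{c|c|c|c}
\text{color of }v&\text{new edges}&\text{put in }A&\text{put in }B\\\hline
a&v''\to v'-v&v,\ v'&v',\ v''\\
b&v''\to v'-v&v',\ v''&v,\ v'\\
c&v'\to v\leftarrow v''&v'&v''
\end{array}
\]
Let $\zeta_v$ span the line of the color of $v$, and put $T_{ij}=K_{ij}\omega(\zeta_i,\zeta_j)$ for $i,j\in F$. Up to a rescaling of the indeterminates, $T$ is the Tutte matrix of $F$. Its rank is $2\nu(F)$, where $\nu(F)$ is the size of a maximum matching \cite{Tutte,Lovasz79}.

\begin{lemma}\label{lem:tutte}
Let $I$ and $J$ be sets of nodes of $F$ of color $c$. Over $\Q(\theta)$, the right kernel of $\Sigma_{AI,BJ}$ is isomorphic to that of $T$ with the rows $J$ and the columns $I$ deleted. In particular,
\[
\rho_{G_F}(A,B)=|B|-n+2\nu(F).
\]
\end{lemma}

\begin{proof}
We solve \eqref{eq:ker} for the sets $AI$ and $BJ$. Consider an arrow $j\to i$. Its tail has no other edge. If $j\in A$, the conditions at $j$ say that $z_j=0$ and $z_i\in\ell_c$. If $j\in B$, they say that $w_j=0$, and the free coordinate $x_j$ adds an arbitrary vector of $\ell_c$ to $f_i$. Put $g_v=\sum_{j\in F}K_{vj}z_j$.

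If $v$ has color $a$, the condition on $f_{v'}$ only determines $x_{v''}$. What remains is $z_v,z_{v'}\in\ell_a$ and $g_v+K_{vv'}z_{v'}=0$. This determines $z_{v'}$ and leaves $z_v,g_v\in\ell_a$. If $v$ has color $b$, then $z_{v'}\in\ell_a\cap\ell_c=0$, and the conditions on $f_{v'}$ and $f_v$ say that $z_v,g_v\in\ell_b$. If $v$ has color $c$, then $x_{v''}$ is determined, and what remains is $z_v,g_v\in\ell_c$, except that $z_v=0$ if $v\in I$ and $g_v$ is unconstrained if $v\in J$. Writing $z_v=t_v\zeta_v$, we are left with $t_I=0$ and $(Tt)_v=0$ for $v\notin J$. Now apply Lemma \ref{lem:lin} and Theorem \ref{the:complete}.
\end{proof}

\begin{example}
Let $F$ be a triangle on the nodes $1,2,3$, with colors $c,a,b$. Then $G_F$ has the further edges $4\to1\leftarrow5$, $6\to7-2$ and $8\to9-3$. The $5\times5$ matrix $\Sigma_{A,B}$ with $A=\{2,4,7,8,9\}$ and $B=\{3,5,6,7,9\}$ has generic rank $4$. An optimal separator has $L=\{1,2,3,4,8,9\}$ and $R=\{1,2,3,5,6,7\}$, with $2,7$ colored $a$, with $3,9$ colored $b$, and with $1$ colored $c$. Its only blossom is the triangle, and its cost is $5-1$.

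No separator without active edges has cost $4$. Such a separator would make $h_{A,B}$ singular even if $K_{ij}$ and $K_{ji}$ were independent indeterminates. But the elimination above would still apply, and $T$ would be invertible.
\end{example}

Call a function $\rho(A,B)$ a \emph{path function} if there is a finite directed graph, containing $V$ and a disjoint copy $\bar V$, in which $\rho(A,B)$ is always the largest number of node-disjoint directed paths from $A$ to $\bar B$. Trek separation is separation in an auxiliary directed graph \cite{STD}. By Menger's theorem, the ranks it gives form a path function, with or without hidden variables.

\begin{corollary}\label{co:notrek}
There is a CG $G$ on $15$ nodes for which $\rho_G$ is not a path function.
\end{corollary}

\begin{proof}
Let $F$ have nodes $1,2,3$ of color $c$, each adjacent to both ends of an edge $4-5$ with colors $a$ and $b$. Put $G=G_F$. The Schur complement of $T_{\{4,5\},\{4,5\}}$ in $T$ is a $3\times3$ skew-symmetric matrix with off-diagonal entries $\pm(T_{i4}T_{j5}-T_{i5}T_{j4})/T_{45}\ne0$. Its only vanishing minors are its determinant and its diagonal entries. Let $I,J\subseteq\{1,2,3\}$ have equal size. By Lemma \ref{lem:tutte}, $\Sigma_{AI,BJ}$ is generically singular iff $I=J$ and $|I|\in\{0,2\}$.

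Suppose that $\rho_G$ is a path function. By adding new source nodes, we may assume that no arc enters $V$. The sets $(V\setminus A')\cup\bar B'$ with $|A'|=|B'|=\rho_G(A',B')$ are then the subsets of $V\cup\bar V$ onto which $V$ can be linked by disjoint paths. So they are the bases of a gammoid. Contract $\bar B$ and $V\setminus(A\cup\{1,2,3\})$, and restrict to $\{1,2,3,\bar1,\bar2,\bar3\}$. The bases of this minor are all the triples except
\[
\{1,2,3\},\qquad\{1,\bar2,\bar3\},\qquad\{\bar1,2,\bar3\},\qquad\{\bar1,\bar2,3\}.
\]
This is the cycle matroid of the complete graph on four nodes. It is not a gammoid \cite{Brualdi}, whereas every minor of a gammoid is one \cite{Oxley}.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have given a graphical formula for the generic rank of every covariance submatrix in a Gaussian LWF chain graph model. It goes beyond
\begin{itemize}
\item the faithfulness theorem of \cite{Pena}, which concerns the ranks that express conditional independence and which follows from Theorem \ref{the:complete} and Corollary \ref{co:faith}, and
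\item the trek separation theorems of \cite{STD} for acyclic directed graphs and undirected graphs, which give the ranks for two subclasses of chain graphs by a kind of criterion that cannot cover the whole class (Corollary \ref{co:notrek}).
\end{itemize}
An optimal separator can be found without error in expected polynomial time. We have not found a deterministic polynomial-time algorithm. By Lemma \ref{lem:tutte}, such an algorithm would also compute the matching number of $3$-colored graphs.

\end{document}
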